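# Mode Locking and the Optimal Infinite-Time Error of Energy-Dependent Denominator Functions for the Pendulum

Claude

*Autonomous unpublished manuscript*

## Abstract

A tangent denominator makes the discrete-gradient scheme exact for the harmonic oscillator. We ask how small the phase error of a nonlinear oscillator can be kept, for all time and all initial phases, when the denominator may depend arbitrarily on the step size $h$ and on the energy. On an analytic periodic orbit of $H=\frac12p^2+V(q)$ with nonvanishing curvature, period-matching denominators exist and keep this error below $h+O(h^2)$.

For a librating pendulum of period $T$, we show that this bound is sharp. The optimal error is of exact order $h^2$ outside an exponentially small set of step sizes. However, it is asymptotic to $h/2$ at the steps $h=T/N$ with $N$ even, and its ratio to $h$ has upper limit $1$. The first-order error needs an exponentially long time to develop.

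The cause is mode locking. At every libration amplitude, every rational rotation number in $(0,\frac12)$ persists on an interval of denominators, inside which the scheme has a cycle that is attracting within the energy level. For rotation number $1/N$ with $N$ even, we determine the asymptotic length of this interval and prove that its leading constant is nonzero. For polynomial potentials of degree at least three, under the same curvature assumption, we prove locking at all odd periods.

**Keywords:** nonstandard finite difference, denominator function, discrete gradient, mode locking, Arnold tongue, exponential asymptotics

**2020 Mathematics Subject Classification:** 65P10, 65L70, 37E10, 37M15.

## 1. Introduction

*Conservative oscillators* are the simplest lossless port-Hamiltonian (pH) systems. They have the form

$$
\dot q=p,\qquad \dot p=-V'(q),\qquad H(q,p)=\tfrac12p^2+V(q). \tag{1.1}
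$$

For (1.1), the *port-Hamiltonian nonstandard finite difference* (PH-NSFD) scheme of Ehrhardt and Hoang [10], with the average vector field (AVF) gradient [19], is

$$
\frac{q_{n+1}-q_n}{s}=\frac{p_n+p_{n+1}}2,\qquad
\frac{p_{n+1}-p_n}{s}=-\int_0^1V'\bigl(q_n+\theta(q_{n+1}-q_n)\bigr)\,d\theta . \tag{1.2}
$$

Here $s=\phi(h)>0$ is the value of the *denominator function*, and $x_n=(q_n,p_n)$ is assigned to the time $nh$. The scheme conserves $H$ for every $s$.

For the harmonic oscillator of unit frequency, $\phi(h)=2\tan(h/2)$ removes the error completely. For the pendulum, the experiments in [10] show that the same choice reduces the period error about forty-fold at amplitude $0.3$ and not at all at amplitude $1.5$. The authors therefore suggest amplitude-dependent denominators. Such a denominator $\phi(h,H)$ is constant along each numerical trajectory, so one may hope to tune it until no drift remains. This leads to our question:

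> *If $\phi(h,H)$ is chosen optimally, how accurate is (1.2) on the infinite time interval?*

Several lines of work are related. Cano and Sanz-Serna [3] explain why energy-preserving methods have only linear error growth on periodic orbits. Cieśliński and Ratkiewicz study the numerical period of (1.2) for the pendulum [5] and construct state-dependent denominators of high order [6]. Lautwein et al. [16] give fourth-order AVF methods for dissipative systems. Ding and Shang [7] examine resonant step sizes for symplectic schemes. Conjugacy of energy-preserving methods to symplectic ones is treated in [4] at the level of formal series. These works do not determine the error on an infinite interval.

A second line concerns the chord map of John [14] and Arnold [1], now called the *chess billiard*, which governs internal waves [9]. Locking of its rotation number on dense sets of parameters has been proved for explicit tables with corners, such as squares and trapezoids [17, 18]. We observe that two steps of (1.2) form a chess billiard map on the energy curve.

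Our results are as follows.

1. On analytic orbits of nonvanishing curvature, period-matching denominators exist, and their infinite-time phase error is at most $h+O(h^2)$ (Theorem 3.2).
2. On such orbits, every resonance is locked if $V$ is a rational function of an exponential. This includes the pendulum, Morse and Toda potentials. Every resonance of odd period is locked if $V$ is a polynomial of degree at least three (Theorem 4.1 and Corollary 4.2).
3. For the librating pendulum and large even $N$, we find the asymptotic length of the locking interval with $N$ steps per period, and the exact number of cycles (Theorem 5.7).
4. For the librating pendulum, we determine the optimal infinite-time error (Theorem 6.1). It has order two for most step sizes, but no energy-dependent denominator has order greater than one for all small step sizes.

The asymptotic analysis follows Lazutkin's idea of an inner equation at a complex singularity [11]. The limit passage is of the kind used in parabolic implosion [20]. A constant in an exponentially small formula was shown to be nonzero by a sign argument on a formal series in [12], for the Hénon map. Our proof of nonvanishing uses a maximum principle instead.

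Sections 2 and 3 treat the scheme as a circle map, and Section 4 proves locking. Section 5 contains the analysis of the pendulum, which is applied to the error in Section 6. Section 7 gives numerical illustrations. All statements refer to exact arithmetic.

## 2. The PH-NSFD Scheme on an Energy Level

**Assumption 2.1.** The potential $V$ is real analytic. The curve $\Gamma\subset\mathbb R^2$ is a periodic orbit $x(t)=(q(t),p(t))$ of (1.1), with minimal period $T$ and energy $H_0$, and

$$
V'(q)^2+p^2V''(q)>0\quad\text{on }\Gamma. \tag{2.1}
$$

Condition (2.1) says that the curvature of $\Gamma$ does not vanish, so $\Gamma$ is strictly convex. The assumption is in force throughout, and constants may depend on $\Gamma$.

**Example 2.2 (Librating pendulum).** Let $V=1-\cos q$, and let $\Gamma$ be the orbit of amplitude $a\in(0,\pi)$ around the origin. The left-hand side of (2.1) equals $(\cos q-\cos a)^2+\sin^2a>0$.

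Put $k=\sin(a/2)$. Let $K$ and $E$ be the complete elliptic integrals of modulus $k$, and let $K'=K(\sqrt{1-k^2})$. Then

$$
p(t)=2k\operatorname{cn}t,\qquad \cos q(t)=2\operatorname{dn}^2t-1,\qquad T=4K .
$$

**Lemma 2.3 (Chord construction).** *For every $s\in\mathbb R$ and $x_n\in\Gamma$, the equations (1.2), multiplied by $s$, have exactly one solution $x_{n+1}=\Psi_s(x_n)$ on $\Gamma$. We have $\Psi_s(x(t))=x(\psi_s(t))$, where $\psi_s(t)$ is analytic in $(s,t)$, commutes with $t\mapsto t+T$, and satisfies*

$$
\psi_0(t)=t,\qquad \partial_t\psi_s>0,\qquad \partial_s\psi_s>0 .
$$

*For $0<s\le\infty$ we have $t<\psi_s(t)<t+T$, and the limit map satisfies $\psi_\infty^2(t)=t+T$. Uniformly in $t$,*

$$
\psi_s(t)=t+s-\frac{s^3}{12}V''\bigl(q(t+\tfrac s2)\bigr)+O(s^5)\qquad(s\to0). \tag{2.2}
$$

*Proof.* Let $\sigma(q,p)=(q,-p)$. The first equation says that

$$
x_{n+1}=\sigma x_n+\lambda\,(s/2,1),\qquad \lambda=p_n+p_{n+1}.
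$$

The second then says that $\bigl(H(x_{n+1})-H(\sigma x_n)\bigr)/\lambda=0$, with the quotient extended continuously to $\lambda=0$. Thus $x_{n+1}$ is the second intersection point, counted with multiplicity, of $\Gamma$ with the line through $\sigma x_n$ in the direction $(s/2,1)$.

By (2.1), the direction of the chord from $x(t)$ to $x(t')$ is analytic in $(t,t')$, also on the diagonal, and has nonzero partial derivatives. Hence the involution $\iota_s$ that exchanges the ends of the chords with direction $(s/2,1)$ is analytic in both variables. It reverses orientation and has nonzero derivative in $s$. Since $\Psi_s=\iota_s\sigma$ and $\iota_0=\sigma$, we obtain the lift $\psi_s$, with $\partial_t\psi_s>0$ and $\partial_s\psi_s\ne0$.

Put $d=\psi_s(t)-t$. The first equation reads

$$
\int_t^{t+d}p(\tau)\,d\tau=\frac s2\bigl(p(t)+p(t+d)\bigr).
$$

The error formula of the trapezoidal rule and $\ddot p=-V''(q)p$ give

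$$
s=d+\frac{d^3}{12}V''\bigl(q(t+\tfrac d2)\bigr)+O(d^5)
$$

wherever $p(t)\ne0$. This determines the Taylor coefficients in $s$ on a dense set of $t$. Joint analyticity and periodicity give (2.2), which also fixes the sign of $\partial_s\psi_s$.

Only the vertical direction produces a fixed point of $\Psi_s$. Therefore $t<\psi_s(t)<t+T$ for $0<s\le\infty$. Finally, the horizontal involution $\iota_\infty$ commutes with $\sigma$, so $\Psi_\infty^2=\mathrm{id}$ and $\psi_\infty^2(t)=t+T$. ∎

We always use this solution branch. Note that $\Psi_s^2=\iota_s\iota_{-s}$ is the chess billiard map of $\Gamma$ for the directions $(\pm s/2,1)$.

**Definition 2.4 (Infinite-time phase error).** We set

$$
\mathcal E(h,s)=\sup_{t\in\mathbb R,\ n\ge0}\bigl|\psi_s^n(t)-t-nh\bigr|,\qquad
\mathcal E_*(h)=\inf_{s>0}\mathcal E(h,s).
$$

Starting from $x(t)$, the numerical solution is $x(\psi_s^n(t))$ and the exact solution is $x(t+nh)$. Since $|\dot x|$ is bounded above and below, a small phase error is comparable to the error in the state. The supremum over $t$ reflects that $\phi(h,H)$ must serve all initial values on $\Gamma$.

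## 3. Period-Matching Denominator Functions

The mean time advance per step is

$$
\rho(s)=\lim_{n\to\infty}\frac{\psi_s^n(t)-t}{n},
$$

and $\rho/T$ is the rotation number. We use the following standard facts about strictly increasing families of circle homeomorphisms [15, Ch. 11].

- The limit is independent of $t$, and $|\psi_s^n(t)-t-n\rho(s)|\le T$.
- The function $\rho$ is continuous and nondecreasing. It is strictly increasing at points where $\rho/T$ is irrational.
- We have $\rho(s)=lT/N$ if and only if $\psi_s^N(t)-t-lT$ has a zero.

The denominator values in

$$
I(h)=\{s>0:\rho(s)=h\}
$$

are called *period-matching*. They are exactly the values for which $\mathcal E(h,s)$ is finite.

**Lemma 3.1 (Matching intervals).** *The sets $I(h)$, $0<h<T/2$, are nonempty compact intervals that cover $(0,\infty)$. If $h/T$ is irrational, then $I(h)$ is a point.*

*Let $h/T=l/N$ in lowest terms, and suppose that $\Psi_s^N\neq\mathrm{id}$ for all $s\in I(h)$. Then $I(h)$ has positive length. For $s$ in its interior, $\Psi_s$ has finitely many periodic orbits, at least one of them is attracting on $\Gamma$, and every orbit converges to one of them.*

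*Proof.* By Lemma 2.3, $\rho$ maps $(0,\infty)$ onto $(0,T/2)$. This gives the first two statements.

In the rational case, put $D_s(t)=\psi_s^N(t)-t-lT$. Since $\partial_sD_s>0$, we have $I(h)=[s_-,s_+]$, where $\max D_{s_-}=0$ and $\min D_{s_+}=0$. If $s_-=s_+$, then $D_{s_-}\equiv0$, which is excluded.

For $s_-<s<s_+$, the analytic function $D_s$ takes both signs and has finitely many zeros per period. The iterates of the increasing map $t\mapsto t+D_s(t)$ converge monotonically to zeros of $D_s$. A zero at which the sign changes from positive to negative is attracting. ∎

Define

$$
\mu=\frac1T\int_0^TV''(q(t))\,dt,\qquad
\chi(t)=\frac1{12}\int_0^t\bigl(V''(q(\tau))-\mu\bigr)d\tau,\qquad
\omega(t)=t+h^2\chi(t).
$$

The function $\chi$ is $T$-periodic. For the pendulum, $\mu=2E/K-1$ and $\chi=Z/6$, where $Z(t)=\int_0^t(\operatorname{dn}^2\tau-E/K)\,d\tau$ is Jacobi's zeta function.

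**Theorem 3.2 (Uniform error bound).** *As $h\to0$, uniformly for $s\in I(h)$ and $t\in\mathbb R$,*

$$
s=h+\frac{\mu}{12}h^3+O(h^5),\qquad \omega(\psi_s(t))=\omega(t)+h+O(h^5), \tag{3.1}
$$

*and*

$$
\mathcal E(h,s)\le h+O(h^2). \tag{3.2}
$$

*Proof.* By (2.2), one step increases $t+s^2\chi(t)$ by $s-\frac{\mu}{12}s^3+O(s^5)$. Hence

$$
\rho(s)=s-\frac\mu{12}s^3+O(s^5). \tag{3.3}
$$

Together with the monotonicity of $\rho$, this gives (3.1).

An increasing lift with positive mean advance moves every point forward. Applying this to $\psi_s^{n'-n}+jT$, we obtain for all integers $n,n',j$

$$
nh<n'h+jT\quad\Longrightarrow\quad\psi_s^n(t)<\psi_s^{n'}(t)+jT . \tag{3.4}
$$

The same holds with both inequalities reversed.

Given $n$, choose $j$ and $|n'|\le T/h+1$ with $0<n'h+jT-nh\le h$. Since $\psi_s(t)=t+h+O(h^3)$, we have $\psi_s^{n'}(t)=t+n'h+O(h^2)$. Now (3.4) gives

$$
\psi_s^n(t)\le t+nh+h+O(h^2).
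$$

The lower bound is obtained in the same way. ∎

Expansion (3.3) agrees with the usual backward error analysis [13]. The bound (3.2) has only first order, although the scheme has second order on finite intervals. Section 6 shows that it cannot be improved.

## 4. Mode Locking

By Lemma 3.1, a resonance is locked unless all points of $\Gamma$ are periodic. For circle maps with an entire lift, such as Arnold's family, complex analysis easily excludes this. The implicit map $\psi_s$ is not given by an entire formula, so we use functional transcendence.

**Ax's theorem** [2, Thm. 3]. *Let $z_1,\dots,z_d$, $d\ge1$, be complex-valued analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(z_1,\dots,z_d,e^{z_1},\dots,e^{z_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

**Theorem 4.1 (Absence of periodic energy levels).** *Let $0<s<\infty$ and $N\ge1$. Then $\Psi_s^N\neq\mathrm{id}$ on $\Gamma$ in each of the following cases:*

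*(a) $V(q)=W(e^{cq})$, where $W$ is a rational function and $c\in\mathbb C\setminus\{0\}$;*

*(b) $V$ is a polynomial of degree at least three, and $N$ is odd.*

*Proof.* Suppose that $\Psi_s^N=\mathrm{id}$. Regard $(q_j,p_j)=x(\psi_s^j(t))$ as analytic functions of $t\in\mathbb R$, with indices modulo $N$. They satisfy

$$
q_{j+1}-q_j=\tfrac s2(p_j+p_{j+1}),\qquad \tfrac12p_j^2+V(q_j)=H_0 . \tag{4.1}
$$

If $N$ is odd, an alternating sum of the first equations expresses each $p_j$ as a linear form $L_j(q_0,\dots,q_{N-1})$.

(b) The equations $\frac12L_j^2+V(q_j)=H_0$ define an algebraic subset of $\mathbb C^N$. The equation for a coordinate of largest modulus shows that this set is bounded, because $\deg V\ge3$. It is therefore finite. This is impossible, since $q_0(t)$ is not constant.

(a) We work in the field of quotients of complex-valued analytic functions of $t\in\mathbb R$. Put

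$$
\mathbb F=\mathbb C(q_0,\dots,q_{N-1}),\qquad Y_j=e^{cq_j}.
$$

By (4.1), $p_j-(-1)^jp_0\in\mathbb F$. Since $W$ is not constant, every $Y_j$ is algebraic over $\mathbb F(p_0)$.

We claim that $p_0$ is transcendental over $\mathbb F$. Choose a maximal subset of the $q_j$ that is linearly independent over $\mathbb Q$ modulo constants. It has $d\ge1$ elements and generates $\mathbb F$. If $p_0$ were algebraic over $\mathbb F$, then $\mathbb F(Y_0,\dots,Y_{N-1})$ would have transcendence degree at most $d$. This contradicts Ax's theorem and proves the claim. In particular, $N$ is even.

For even $N$, the alternating sum of the first equations in (4.1) gives $\sum_j(-1)^jq_j=0$. Hence

$$
\prod_{j=0}^{N-1}Y_j^{(-1)^j}=1. \tag{4.2}
$$

Let $\partial$ be the derivation of $\mathbb F(p_0)$ that vanishes on $\mathbb F$ and has $\partial p_0=1$. It extends to the algebraic extension generated by the $Y_j$. We have $\partial p_j=(-1)^j$ and $V'(q_j)=cY_jW'(Y_j)$. Applying $\partial$ to $\frac12p_j^2+W(Y_j)=H_0$ therefore yields

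$$
\frac{\partial Y_j}{Y_j}=-(-1)^j\frac{c\,p_j}{V'(q_j)}.
$$

The logarithmic derivative of (4.2) now gives the following identity between functions of $t$:

$$
\sum_{j=0}^{N-1}\frac{p_j(t)}{V'(q_j(t))}=0. \tag{4.3}
$$

At a real zero of $V'(q_j(t))$, condition (2.1) gives $p_j\ne0$ and $V''(q_j)>0$. Since $dq_j/dt=p_j\,(\psi_s^j)'$, the $j$-th term has a simple pole there, with residue

$$
\frac1{V''(q_j)\,(\psi_s^j)'}>0 .
$$

Such zeros exist, and positive residues cannot cancel. This contradicts (4.3). ∎

**Corollary 4.2 (Devil's staircase).** *Let $l/N\in(0,\frac12)$ be in lowest terms, with $N$ odd in case (b). Then $I(lT/N)$ has positive length. In both cases, there is an open dense set of denominators $s>0$ on which $\rho$ is locally constant and the scheme has a cycle that is attracting on $\Gamma$.*

*Proof.* The first statement follows from Lemma 3.1 and Theorem 4.1.

Consider any open interval of values of $s$. If $\rho$ is not constant there, the interval contains a whole set $I(lT/N)$ with $N$ odd, and Lemma 3.1 applies. If $\rho$ is constant there, its value is a rational multiple of $T$. Then $D_s$ takes both signs throughout the interval, and the last part of the proof of Lemma 3.1 applies. ∎

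## 5. The Nonlinear Pendulum

From now on, $\Gamma$ is the orbit of Example 2.2. Put $L=T/2=2K$. The scheme commutes with $x\mapsto-x$, so $\psi_s(t+L)=\psi_s(t)+L$.

### 5.1 The Step in Elliptic Time

Write $t=m-v$ and $\psi_s(t)=m+v$, and put $\xi=k\operatorname{cn}m\operatorname{sn}v/\operatorname{dn}v$. The addition theorem for $\operatorname{cn}$ gives

$$
p(m+v)+p(m-v)=\frac{4k\operatorname{cn}m\operatorname{cn}v}{(1+\xi^2)\operatorname{dn}^2v}=\frac{\partial}{\partial v}\,4\arctan\xi .
$$

Hence $q(m+v)-q(m-v)=4\arctan\xi$, and the first equation of (1.2) becomes

$$
s\operatorname{cn}v=2\operatorname{sn}v\operatorname{dn}v\;\Lambda(\xi^2),\qquad
\Lambda(\xi^2)=\frac{(1+\xi^2)\arctan\xi}{\xi}. \tag{5.1}
$$

At the isolated points where $\operatorname{cn}m=0$, this holds by continuity. The function $\Lambda$ is holomorphic in the unit disc, with $\Lambda(0)=1$, and $\Lambda(\xi^2)\ge1$ for real $\xi$.

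With $v=h/2$, equation (5.1) defines an exact denominator, but one that depends on the phase. For a constant denominator, it has the following consequence.

**Proposition 5.1 (Loss of recurrence).** *Fix $0<s<2$. Every neighborhood of the origin contains a nonempty open set of nonperiodic points whose orbits under (1.2) converge to periodic orbits. Consequently, the step map is not topologically conjugate near the origin to an area-preserving map.*

*Proof.* Let $r(k)$ be the rotation number on the orbit of modulus $k$. It is continuous in $k$, and (5.1) gives $r(k)\to r_0=\frac1\pi\arctan\frac s2$ as $k\to0$.

Since $0<v<2K$, equation (5.1) forces $v<K$. The duplication formula then gives

$$
s\ge\frac{2\operatorname{sn}v\operatorname{dn}v}{\operatorname{cn}v}=2\tan\bigl(\tfrac12\operatorname{am}2v\bigr).
$$

Thus $\operatorname{am}2v\le2\pi r_0<\pi/2$. The function $\operatorname{am}$ is strictly concave on $[0,K]$, so $\pi v/K<\operatorname{am}2v$. Hence $2v/T<r_0$ at every point of $\Gamma$, and $r(k)<r_0$.

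It follows that $r$ is not constant on any interval $(0,k_0)$. Choose a rational number $l/N$ strictly between two of its values there, and put $D=\psi_s^N-\mathrm{id}-lT$. The sets of $k\in(0,k_0)$ for which $D\ge0$ everywhere, and for which $D\le0$ everywhere, are relatively closed and nonempty. They are disjoint by Theorem 4.1. By connectedness, $D$ takes both signs for an open interval of values of $k$.

The points of these levels at which $D\ne0$ form the required open set. They are not recurrent. Small sublevel sets of $H$ around the origin are invariant, so the last assertion follows from the Poincaré recurrence theorem. ∎

### 5.2 The Inner Map

Let $\delta(t)$ be the distance from $t\in\mathbb C$ to the set $iK'+2K\mathbb Z+2iK'\mathbb Z$ of poles of $\operatorname{cn}$. The function $\delta$ is bounded, and

$$
|\operatorname{cn}t|\le C/\delta(t),\qquad k^2\operatorname{cn}^2(iK'+z)=-z^{-2}+O(1)\quad(z\to0).
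$$

**Lemma 5.2 (Complex extension).** *There is $Y_0$ such that, for small $s>0$, the map $\psi_s$ extends holomorphically to $\{\delta(t)>Y_0s\}$, with*

$$
|\psi_s(t)-t-s|\le Cs^3/\delta(t)^2. \tag{5.2}
$$

*As $s\to0$, the maps $g_s(\tau)=\bigl(\psi_s(iK'+s\tau)-iK'\bigr)/s$ converge locally uniformly on $|\tau|>Y_0$. The limit is the solution $g(\tau)=\tau+1+O(\tau^{-2})$ of*

$$
\log\frac{g(\tau)}{\tau}=\frac1{2\tau}+\frac1{2g(\tau)}. \tag{5.3}
$$

*Proof.* In (5.1), put $v=sw/2$ and $m=t+v$, with $|w-1|\le\frac12$. After division by $s\operatorname{cn}v$, the equation reads

$$
1=w+O\bigl(s^2/\delta(t)^2\bigr).
$$

For large $Y_0$, Rouché's theorem gives a unique root, which is simple. It is holomorphic in $t$, and $\psi_s(t)=t+sw$ satisfies (5.2).

For $t=iK'+s\tau$, the equation converges locally uniformly to

$$
1=w\,\Lambda\Bigl(-\frac{w^2}{(2\tau+w)^2}\Bigr)=\frac{2\tau(\tau+w)}{2\tau+w}\log\frac{\tau+w}{\tau}.
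$$

This is (5.3) with $g=\tau+w$. The roots converge by Hurwitz's theorem. ∎

The map $g$ does not depend on the amplitude. We recall the classical description of a germ $g(\tau)=\tau+1+O(\tau^{-2})$ at infinity, due to Fatou, Écalle and Voronin; see [8, 21].

For large $R$, the *Fatou coordinates* $\alpha_\pm=\lim_{n\to\infty}(g^{\pm n}\mp n)$ are holomorphic on

$$
\Omega_\pm=\{|\tau|>R,\ |\arg(\pm\tau)|<3\pi/4\}
$$

and satisfy $\alpha_\pm\circ g=\alpha_\pm+1$. They have the same asymptotic expansion $\tau+\sum_{n\ge1}a_n\tau^{-n}$, uniformly on their domains. On the lower component of $\Omega_+\cap\Omega_-$, we have $\alpha_+=\mathcal H\circ\alpha_-$, where

$$
\mathcal H(\zeta)=\zeta+\sum_{\nu\ge1}A_\nu e^{-2\pi i\nu\zeta} \tag{5.4}
$$

converges in a lower half-plane. We write $A=A_1$ for the first coefficient of the map (5.3).

**Proposition 5.3 (Nonvanishing of the leading coefficient).** *We have $A\neq0$.*

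*Proof.* The map $U(\tau)=\tau e^{-1/(2\tau)}$ is conformal near infinity, and (5.3) says that $U(g(\tau))=\tau e^{1/(2\tau)}$. The functions $\beta_\pm=\alpha_\pm\circ U^{-1}-\frac12$ are defined for $\pm\operatorname{Re}U\ge0$, $|U|\ge R'$, with $R'$ large. They have a common asymptotic expansion

$$
U+\sum_{n\ge1}b_nU^{-n}.
$$

We derive two bounds for these coefficients.

*Step 1: an upper bound if $A=0$.* In this case, (5.4) gives $|\beta_+-\beta_-|\le Ce^{-4\pi|U|}$ on the negative imaginary axis. The same holds on the positive imaginary axis, because $g$ commutes with complex conjugation.

Let $\beta$ equal $\beta_\pm$ in the respective half-plane. Then

$$
2\pi i\,b_n=\lim_{r\to\infty}\oint_{|U|=r}\beta(U)\,U^{n-1}\,dU .
$$

Shrinking both half-circles to radius $R'$ adds integrals of $\pm(\beta_+-\beta_-)U^{n-1}$ along the imaginary axis. Therefore

$$
|b_n|\le C(R')^n+C\,\frac{(n-1)!}{(4\pi)^n}. \tag{5.5}
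$$

*Step 2: a lower bound.* Put $\ell_0=\frac12$ and $\ell_j=j-\frac12$ for $j\ge1$. Expand the identity

$$
\beta_+\bigl(\tau e^{1/(2\tau)}\bigr)-\beta_+\bigl(\tau e^{-1/(2\tau)}\bigr)=1
$$

and keep the even powers of $\tau$. This gives the formal identity

$$
2\tau\sinh\frac{\ell_0}\tau-2\sum_{j\ge1}b_{2j-1}\,\tau^{1-2j}\sinh\frac{\ell_j}\tau=1 .
$$

For an odd polynomial $P$, apply the linear functional $\tau^{-2i}\mapsto P^{(2i+1)}(0)$. By Taylor's formula,

$$
2P(\ell_0)-2\sum_{j\ge1}b_{2j-1}P^{(2j)}(\ell_j)=P'(0). \tag{5.6}
$$

Fix $n\ge1$. Define odd polynomials by $P_n(y)=y$ and

$$
-P_j''=P_{j+1},\qquad P_j(\ell_j)=0\qquad(j=n-1,\dots,0).
$$

For $P=P_0$, only the term $j=n$ remains on the left of (5.6). Thus

$$
2\ell_n(-1)^{n+1}b_{2n-1}=P_0'(0).
$$

Let

$$
S_j(y)=\frac{\ell_j}{\pi}\sin\frac{\pi y}{\ell_j},\qquad \gamma_j=\prod_{i=j}^{n-1}\Bigl(\frac{\ell_i}\pi\Bigr)^2 .
$$

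We claim that $P_j\ge\gamma_jS_j$ on $[0,\ell_j]$. This is clear for $j=n$.

Suppose that it holds for $j+1$. Since $\ell_j\le\ell_{j+1}$ and $\sin y/y$ decreases on $[0,\pi]$, we have $S_{j+1}\ge S_j$ on $[0,\ell_j]$. On this interval, therefore,

$$
-(P_j-\gamma_jS_j)''=P_{j+1}-\gamma_{j+1}S_j\ge0 .
$$

The function $P_j-\gamma_jS_j$ is concave and vanishes at both endpoints, so it is nonnegative. This proves the claim.

In particular, $P_0'(0)\ge\gamma_0$, and hence

$$
|b_{2n-1}|\ge\frac1{2n-1}\prod_{j=0}^{n-1}\Bigl(\frac{\ell_j}{\pi}\Bigr)^2 .
$$

Stirling's formula gives

$$
\liminf_{n\to\infty}\Bigl(\frac{|b_{2n-1}|}{(2n)!}\Bigr)^{1/(2n)}\ge\frac1{2\pi}.
$$

If $A=0$, then (5.5) bounds the corresponding upper limit by $1/(4\pi)$. Hence $A\ne0$. ∎

### 5.3 The Return Map after Half a Period

We first construct a coordinate in which the step is an exact translation.

**Lemma 5.4 (Straightening coordinate).** *For small $s>0$, there is a holomorphic function $\alpha$ on $\Sigma=\{|\operatorname{Re}t-K|<10s\}$, real on the real axis, such that*

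$$
\alpha(K)=0,\qquad \alpha'(t)=\frac1s+O(s),\qquad \alpha(\psi_s(t))=\alpha(t)+1 .
$$

*The last identity holds whenever $t$ and $\psi_s(t)$ lie in $\Sigma$.*

*Proof.* On the line $m=K+iy$, the function $\operatorname{cn}^2m$ is real, bounded and even in $y$. Hence (5.1) has a real analytic, even solution $v(y)=s/2+O(s^3)$. By the uniqueness in Lemma 5.2, $\psi_s$ maps the left boundary of

$$
S=\{K+u+iy:\ |u|<v(y)\}
$$

horizontally onto the right boundary.

Take the bounded harmonic function on $S$ with boundary value $-\frac12$ on the left and $\frac12$ on the right. It is odd in $u$ and even in $y$. Let $\alpha$ be the holomorphic function with this real part and $\alpha(K)=0$. Then $\operatorname{Im}\alpha$ is even in $u$ and odd in $y$.

By Schwarz reflection, $\alpha$ extends across both boundary curves. The symmetries give $\alpha\circ\psi_s=\alpha+1$ on the left boundary, and hence near it. The maximum principle gives

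$$
\operatorname{Re}\Bigl(\alpha(t)-\frac{t-K}s\Bigr)=O(s^2)\qquad\text{on }S. \tag{5.7}
$$

By (5.2) and Cauchy's estimate, $\psi_s(t)-t-s$ and its derivative are $O(s^3)$ for $|\operatorname{Re}t-K|<K/2$. The sets $\psi_s^j(\overline S)$, $|j|\le20$, are therefore adjacent strips. The functional equation extends $\alpha$ holomorphically to their union. Estimate (5.7) persists for $|\operatorname{Re}t-K|<20s$. The interior gradient estimate for harmonic functions now gives the bound for $\alpha'$ on $\Sigma$. ∎

The functional equation also extends $\alpha$ to an increasing analytic diffeomorphism of $\mathbb R$. Since $\psi_s'=1+O(s^3)$ on $\mathbb R$,

$$
\alpha'(t)=\frac{1+O(s^2)}s\qquad(t\in\mathbb R,\ |t|\le2T). \tag{5.8}
$$

Define $\eta$ on $\mathbb R$ by

$$
\alpha(t-L)=\alpha(t)-\frac Ls+\eta(\alpha(t)). \tag{5.9}
$$

It is analytic and $1$-periodic, because $\psi_s$ commutes with translation by $L$. We write

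$$
\varepsilon_s=e^{-2\pi K'/s}.
$$

**Proposition 5.5 (Leading harmonic).** *There are real numbers $c_0(s)$ and $\vartheta(s)$ such that*

$$
\eta(z)=c_0(s)+2|A|\,\varepsilon_s\bigl(\cos(2\pi z-\vartheta(s))+o(1)\bigr)\qquad(s\to0),
$$

*where the term $o(1)$ tends to zero in $C^2(\mathbb R)$.*

*Proof.* *Step 1: extension to a strip.* Fix a large constant $Y$, and consider the rectangle

$$
|\operatorname{Re}z|<2,\qquad |\operatorname{Im}z|<K'/s-Y .
$$

By Lemma 5.4 and Rouché's theorem, $\alpha^{-1}(z)=K+sz+O(s^2)$ is holomorphic there. Put $n=\lfloor L/s\rfloor$ and

$$
t_0=\alpha^{-1}(z)-L,\qquad t_{j+1}=\psi_s(t_j),\qquad \hat t_j=-K+s(z+j).
$$

For $0\le j\le n$, we have

$$
\delta(\hat t_j)^2\ge c\,s^2\bigl(Y^2+(j-K/s)^2\bigr),
$$

with $c>0$ independent of $Y$ and $s$. As long as $|t_j-\hat t_j|\le s$, estimate (5.2) gives

$$
e_j:=\frac{t_{j+1}-t_j}{s}-1,\qquad |e_j|\le\frac{C}{Y^2+(j-K/s)^2}. \tag{5.10}
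$$

These bounds sum to $O(1/Y)$. For large $Y$ and small $s$, induction therefore gives $|t_j-\hat t_j|\le s$ for all $j\le n$. In particular, $t_n\in\Sigma$.

For real $z$, definition (5.9) gives the first equality in

$$
\eta(z)=\alpha(t_n)-n-z+\frac Ls=\sum_{j<n}e_j+O(s). \tag{5.11}
$$

The middle expression extends $\eta$ holomorphically to the rectangle, and the second equality holds there by Lemma 5.4. By periodicity, $\eta$ extends to the strip $|\operatorname{Im}z|<K'/s-Y$, where it is bounded independently of $s$.

*Step 2: the limit near the upper edge.* Write $K/s=n_0+\kappa$, with $n_0$ an integer and $0\le\kappa<1$. Let

$$
z=\zeta+\kappa+iK'/s,\qquad |\operatorname{Re}\zeta|\le\tfrac12,\qquad \operatorname{Im}\zeta=-2Y .
$$

The points $\tau_j=(t_{n_0+j}-iK')/s$ form an orbit of $g_s$ and satisfy $|\tau_j-\zeta-j|\le1$. For a fixed large integer $J$, estimates (5.10) and (5.11) give

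$$
\tau_{-J}=\zeta-J+O(J^{-1}+s),\qquad \eta(z)=\tau_J-J-\zeta+O(J^{-1}+s).
$$

By Lemma 5.2, $\tau_J=g^{2J}(\tau_{-J})+o(1)$ as $s\to0$.

The first half of this $g$-orbit lies in $\Omega_-$ and the second half in $\Omega_+$. Hence

$$
\alpha_+\bigl(g^{2J}(\tau_{-J})\bigr)-J=\mathcal H\bigl(\alpha_-(\tau_{-J})+J\bigr).
$$

We use $\alpha_\pm(\tau)=\tau+O(1/\tau)$, let $s\to0$, and then let $J\to\infty$. This yields

$$
\eta(\zeta+\kappa+iK'/s)\longrightarrow\mathcal H(\zeta)-\zeta
$$

uniformly on the segment.

*Step 3: Fourier coefficients.* Write $\eta(z)=\sum_\nu c_\nu e^{-2\pi i\nu z}$, with $c_{-\nu}=\overline{c_\nu}$. Computing the coefficients on the segment of Step 2 gives

$$
c_1=e^{2\pi i\kappa}\varepsilon_s\,(A+o(1)),\qquad |c_\nu|\le C\bigl(e^{4\pi Y}\varepsilon_s\bigr)^\nu\quad(\nu\ge2).
$$

On the real axis, the terms with $|\nu|\ge2$ contribute $O(\varepsilon_s^2)$ in $C^2$. Since $A\ne0$, the assertion follows. ∎

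### 5.4 The Principal Resonances

Let $N=2M$ and $s\in I(T/N)$. Put $D_s(t)=\psi_s^M(t)-L-t$. An increasing map of $\mathbb R$ and its square have the same fixed points. Thus the zeros of $D_s$ are exactly the periodic points of $\Psi_s$. By (5.9),

$$
\alpha\bigl(t+D_s(t)\bigr)-\alpha(t)=f_s(\alpha(t)),\qquad f_s:=M-\frac Ls+\eta . \tag{5.12}
$$

The $\psi_s$-orbit of a zero of $D_s$ is invariant under translation by $L$. Hence the periodic orbits on $\Gamma$ correspond bijectively to the zeros of $f_s$ modulo $1$.

**Lemma 5.6 (Shape of the displacement).** *As $N\to\infty$ through even values, uniformly for $s\in I(T/N)$,*

$$
\max f_s-\min f_s=(4|A|+o(1))\,\varepsilon_s .
$$

*For large even $N$, the function $f_s$ has exactly two critical points per period, a nondegenerate maximum and a nondegenerate minimum.*

*Proof.* By (3.1), $s\to0$ uniformly. The assertions follow from the $C^2$ approximation in Proposition 5.5. ∎

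**Theorem 5.7 (Length of the locking intervals).** *Fix a libration amplitude $a\in(0,\pi)$. As $N\to\infty$ through even values,*

$$
|I(T/N)|=\bigl(8|A|+o(1)\bigr)\frac{T}{N^2}\exp\Bigl(-\frac{\pi K'}{2K}N\Bigr),
$$

*where $A\neq0$ is independent of $a$.*

*For large even $N$ and $s$ in the interior of $I(T/N)$, the scheme has exactly two periodic orbits on $\Gamma$. Both are hyperbolic for the map on $\Gamma$, one attracting and one repelling. At each endpoint of $I(T/N)$, it has exactly one periodic orbit.*

*Proof.* Write $I(T/N)=[s_-,s_+]$. As in Lemma 3.1, $\max D_{s_-}=0=\min D_{s_+}$, and $D_s$ takes both signs for $s_-<s<s_+$. By (5.12), $D_s$ and $f_s\circ\alpha$ have the same sign. Lemma 5.6 shows that $f_s$ has two simple zeros per period in the interior and one zero per period at each endpoint. This proves the statements about orbits.

By (5.8), (5.12) and Lemma 5.6,

$$
\min D_{s_-}=-(4|A|+o(1))\,s_-\varepsilon_{s_-}.
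$$

The chain rule, with $\partial_s\psi_s=1+O(s^2)$ and $\psi_s'=1+O(s^3)$, gives $\partial_sD_s=M(1+O(s^2))$ on $[s_-,s_+]$. Hence

$$
s_+-s_-=(4|A|+o(1))\frac{s_-\varepsilon_{s_-}}M .
$$

Finally, $s_-=T/N+O(N^{-3})$ by (3.1), so $2\pi K'/s_-=\pi K'N/(2K)+o(1)$. ∎

## 6. The Optimal Infinite-Time Error

We can now answer the question of Section 1.

**Theorem 6.1 (Optimal energy-dependent denominators).** *Fix a librating orbit of the pendulum, with period $T$.*

*(a) There is a set $\mathcal B$ of step sizes, whose Lebesgue measure satisfies $|\mathcal B\cap(0,h_0)|=O(e^{-6K'/h_0})$ as $h_0\to0$, such that*

$$
\mathcal E_*(h)=\tfrac13\bigl(\max_{\mathbb R}Z\bigr)h^2+O(h^3)\qquad(h\to0,\ h\notin\mathcal B).
$$

*(b) For $h=T/N$, as $N\to\infty$ through even values,*

$$
\mathcal E_*(h)=\bigl(\tfrac12+o(1)\bigr)h .
$$

*(c) Over all step sizes,*

$$
\limsup_{h\to0}\frac{\mathcal E_*(h)}h=1 .
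$$

*Proof.* It suffices to consider $s\in I(h)$, since otherwise $\mathcal E(h,s)=\infty$.

(a) We first show, for every small $h$, that

$$
\omega(\psi_s^n(t))-\omega(t)-nh=O(h^3)\qquad\text{for }0\le n\le n_1:=h/\varepsilon_h . \tag{6.1}
$$

On an interval $[K,\psi_s(K)]$, the function $h\alpha-\omega$ varies by $O(h^3)$, by (5.8). Each step changes it by $O(h^5)$, by (3.1). Thus

$$
h\alpha(t)-\omega(t)=\text{const}+O(h^3)\qquad(|t|\le2T). \tag{6.2}
$$

Since $\rho(s)=h$, we have $\alpha(t)/t\to1/h$ as $t\to\infty$. Hence $L/h$ lies between the minimum and the maximum of $\alpha(t)-\alpha(t-L)$. Also, $\varepsilon_s/\varepsilon_h\to1$ by (3.1). Proposition 5.5 therefore gives

$$
\alpha(t)-\alpha(t-L)=\frac Lh+O(\varepsilon_h)\qquad(t\in\mathbb R).
$$

Take $t\in[0,L]$, $n\le n_1$ and $j=\lfloor nh/L\rfloor$. Then

$$
h\alpha\bigl(\psi_s^n(t)-jL\bigr)-h\alpha(t)=nh-jL+O(hj\varepsilon_h)=nh-jL+O(h^3).
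$$

By (3.2), the point $\psi_s^n(t)-jL$ lies in $[-2T,2T]$. Since $\omega$ and $\psi_s$ commute with translation by $L$, estimate (6.2) yields (6.1).

Let $\mathcal B$ consist of those $h\in(0,1)$ for which

$$
|bh/T-l|<\varepsilon_h/h\qquad\text{for some integers } l \text{ and } 1\le b\le h^{-3}.
$$

Its intersection with $[h_0/2,h_0]$ is covered by $O(h_0^{-6})$ intervals of length $O(\varepsilon_{h_0}/h_0)$. Summing over dyadic intervals and using $6<2\pi$ gives the bound on its measure.

Let $h\notin\mathcal B$ be small. Dirichlet's approximation theorem gives coprime integers $l,b$ with $1\le b\le n_1$ and $|bh/T-l|<1/n_1$. By the definition of $\mathcal B$, we have $b>h^{-3}$. The points $n'h$, $0\le n'<b$, therefore leave gaps of length at most $3T/b\le3Th^3$ modulo $T$.

Given any $n\ge0$, choose such an $n'$ and an integer $j$ with

$$
0<n'h+jT-nh\le3Th^3 .
$$

By (3.4), the monotonicity of $\omega$, and (6.1) for $n'$,

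$$
\omega(\psi_s^n(t))\le\omega(\psi_s^{n'}(t))+jT\le\omega(t)+nh+O(h^3).
$$

The lower bound is analogous. Thus (6.1) holds for all $n\ge0$, and consequently

$$
\psi_s^n(t)-t-nh=h^2\bigl(\chi(t)-\chi(t+nh)\bigr)+O(h^3).
$$

The supremum of the absolute value is $h^2(\max\chi-\min\chi)+O(h^3)$. Since $\chi=Z/6$ is odd, this proves (a).

(b) Let $h=T/N$, $N=2M$ and $F(t)=t+D_s(t)$, with $D_s$ as in Section 5.4. For $n=jM+i$ with $0\le i<M$,

$$
\psi_s^n(t)-t-nh=F^j(t)-t+O(h^2).
$$

Between two consecutive zeros of $D_s$, the iterates $F^j(t)$ move monotonically toward one of them. The starting point may be arbitrarily close to the other. Therefore

$$
\mathcal E(h,s)=\text{(largest gap between consecutive zeros of }D_s)+O(h^2).
$$

By (5.8) and periodicity, this becomes

$$
\mathcal E(h,s)=h\,G(s)+O(h^2), \tag{6.3}
$$

where $G(s)$ is the largest gap between consecutive zeros of $f_s$.

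By Lemma 5.6, $f_s$ has at most two zeros per period. Hence $G(s)\ge\frac12$ for every $s\in I(h)$.

By continuity, some $s\in I(h)$ satisfies $\max D_s=-\min D_s$. For this value, (5.8), (5.12) and Proposition 5.5 give

$$
f_s(z)=2|A|\varepsilon_s\bigl(\cos(2\pi z-\vartheta)+o(1)\bigr).
$$

Thus $G(s)=\frac12+o(1)$, which proves (b).

(c) The upper bound is (3.2). For the lower bound, let $N$ be large and even, and let $s_-$ be the left endpoint of $I(T/N)$. Theorem 5.7 gives $G(s_-)=1$. By (6.3),

$$
\mathcal E(T/N,s_-)=T/N+O(N^{-2}).
$$

As $h\uparrow T/N$, all points of $I(h)$ tend to $s_-$, because $\rho$ is continuous and monotone. The function $\mathcal E$ is lower semicontinuous, being a supremum of continuous functions. Hence

$$
\liminf_{h\uparrow T/N}\mathcal E_*(h)\ge T/N-O(N^{-2}).
$$

Letting $N\to\infty$ completes the proof. ∎

**Remark 6.2 (Time scale).** By (6.1), every period-matching denominator has error $O(h^2)$ up to the time $h^2e^{2\pi K'/h}$, also at resonant steps. The slip of half a step or a full step in (b) and (c) occurs only afterwards. It is caused by a term that is smaller than every power of $h$, so no finite-order modified equation detects it.

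## 7. Numerical Illustrations

### 7.1 Period error

For $\phi(h)=h+\frac{c}{12}h^3+O(h^5)$, expansion (3.3) gives the relative period error

$$
\frac{h}{\rho(\phi(h))}-1=\frac{h^2}{12}(\mu-c)+O(h^4),\qquad \mu=\frac{2E}K-1 .
$$

The AVF method has $c=0$, and the tangent denominator has $c=1$. The table compares the leading term at $h=0.15$ with the measurements in [10]. The signs of the measured errors are read from the reported periods.

| $a$ | $\mu$ | $\phi(h)$ | leading term | measured in [10] |
|---|---|---|---|---|
| $0.3$ | $0.9776$ | $h$ | $1.83\cdot10^{-3}$ | $1.83\cdot10^{-3}$ |
| $0.3$ | $0.9776$ | $2\tan(h/2)$ | $-4.20\cdot10^{-5}$ | $-4.21\cdot10^{-5}$ |
| $1.5$ | $0.4993$ | $h$ | $9.36\cdot10^{-4}$ | $9.36\cdot10^{-4}$ |
| $1.5$ | $0.4993$ | $2\tan(h/2)$ | $-9.39\cdot10^{-4}$ | $-9.37\cdot10^{-4}$ |

The nearly opposite errors observed in [10] at $a=1.5$ arise because $\mu$ is almost $\frac12$ at this amplitude.

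### 7.2 A visible locking interval

For large steps, locking is not a small effect. Substitution in (1.2) exhibits two cycles of rotation number $\frac14$.

- The four points of $\Gamma$ on the coordinate axes form a cycle when $s=a/\sin(a/2)$.
- The four points $(\pm q,\pm p)\in\Gamma$ with $p^2=q\sin q$ form a cycle when $s=2\sqrt{q/\sin q}$.

For $a=1.5$, these values are approximately $2.2006$ and $2.1929$. By the monotonicity of $\rho$, all denominators in $[2.193,\,2.200]$ give a numerical period of exactly four steps.

## Conclusion

On an analytic orbit of nonvanishing curvature, an energy-dependent denominator can remove the secular error of the PH-NSFD scheme entirely. For the librating pendulum, the remaining infinite-time error has second order outside an exponentially small set of step sizes, but its order over all small step sizes is exactly one. The obstruction is a spurious cycle that attracts within the conserved energy level. At a resonant step, no choice of the denominator makes all points of the level periodic.

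The sharp error constants and the interval asymptotics are proved here only for the pendulum. We have not determined the lengths of the locking intervals for odd $N$, nor whether all resonances of even period are locked for polynomial potentials.

## References

[1] V. I. Arnold, *Small denominators. I. Mapping the circle onto itself*, Izv. Akad. Nauk SSSR Ser. Mat. **25** (1961), 21–86.

[2] J. Ax, *On Schanuel's conjectures*, Ann. of Math. **93** (1971), 252–268.

[3] B. Cano, J. M. Sanz-Serna, *Error growth in the numerical integration of periodic orbits, with application to Hamiltonian and reversible systems*, SIAM J. Numer. Anal. **34** (1997), 1391–1417.

[4] E. Celledoni, R. I. McLachlan, B. Owren, G. R. W. Quispel, *Energy-preserving integrators and the structure of B-series*, Found. Comput. Math. **10** (2010), 673–693.

[5] J. L. Cieśliński, B. Ratkiewicz, *Long-time behaviour of discretizations of the simple pendulum equation*, J. Phys. A **42** (2009), 105204. arXiv:0810.1378.

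[6] J. L. Cieśliński, B. Ratkiewicz, *Energy-preserving numerical schemes of high accuracy for one-dimensional Hamiltonian systems*, J. Phys. A **44** (2011), 155206. arXiv:1009.2738.

[7] Z. Ding, Z. Shang, *Numerical invariant tori of symplectic integrators for integrable Hamiltonian systems*, arXiv:1805.03425, 2018.

[8] A. Dudko, D. Sauzin, *The resurgent character of the Fatou coordinates of a simple parabolic germ*, C. R. Math. Acad. Sci. Paris **352** (2014), 255–261.

[9] S. Dyatlov, J. Wang, M. Zworski, *Mathematics of internal waves in a 2D aquarium*, arXiv:2112.10191, 2021.

[10] M. Ehrhardt, M. T. Hoang, *Structure-preserving nonstandard finite difference methods for port-Hamiltonian systems*, arXiv:2611.38472, 2026.

[11] V. G. Gelfreich, V. F. Lazutkin, *Splitting of separatrices: perturbation theory and exponential smallness*, Russian Math. Surveys **56** (2001), 499–558.

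[12] V. Gelfreich, D. Sauzin, *Borel summation and splitting of separatrices for the Hénon map*, Ann. Inst. Fourier **51** (2001), 513–567.

[13] E. Hairer, C. Lubich, G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.

[14] F. John, *The Dirichlet problem for a hyperbolic equation*, Amer. J. Math. **63** (1941), 141–154.

[15] A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[16] L. Lautwein, N. Marheineke, H. Noren Myhr, K. Schäfers, *Fourth-order energy-consistent average vector field discrete gradient methods for dissipative Hamiltonian systems*, arXiv:2609.24692, 2026.

[17] M. Lenci, C. Bonanno, G. Cristadoro, *Internal-wave billiards in trapezoids and similar tables*, arXiv:2102.01654, 2021.

[18] A. Nogueira, S. Troubetzkoy, *Chess billiards*, arXiv:2007.14773, 2020.

[19] G. R. W. Quispel, D. I. McLaren, *A new class of energy-preserving numerical integration methods*, J. Phys. A **41** (2008), 045206.

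[20] M. Shishikura, *Bifurcation of parabolic fixed points*, in: The Mandelbrot Set, Theme and Variations, Cambridge University Press, 2000, pp. 325–363.

[21] S. M. Voronin, *Analytic classification of germs of conformal mappings $(\mathbb C,0)\to(\mathbb C,0)$ with identity linear part*, Funct. Anal. Appl. **15** (1981), 1–13.
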